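# Exact Exponential Rates of Integrated Square Consistency for Potential Function Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bennett, de Figueiredo and Thompson proved that the potential function (kernel) estimate $\hat f$ of a square integrable density $f$ on $R^n$, built from $N$ independent samples, is consistent in integrated mean square when $h\to0$ and $Nh^n\to\infty$. We find the exact exponential rate of this consistency. For every such density and mesh, and every nonnegative square integrable kernel $K$ with integral one and compact support,

$$\log P\{\|\hat f-f\|_2>\varepsilon\}\sim-\frac{\varepsilon}{\|K\|_2}\,Nh^{n/2}\log\frac{h^{n/2}}{Q(h)},$$

where $Q(h)$ is the largest probability of a cube of side $h$. We also treat thresholds for the squared error as small as $1+\delta$ times its mean. There we obtain the order of the exponent in all cases, and its exact value on either side of a transition from Gaussian fluctuations to the formation of a cluster of samples.

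\*\*\*

A consistency theorem in mean square describes the average over all training sets. A classifier is trained on only one of them, and so it is natural to ask how likely that one is to give a poor estimate. We first formulate this question and review the earlier work. We then state a sharp form of the consistency theorem of [1], together with two theorems on shrinking thresholds. Last, we specialize to B-spline kernels, where the behavior at the optimal mesh changes at dimension four. The proofs are collected in the Appendix.

## 1. Errors in Likelihood Functions and Discriminant Functions

Let $X$ be a random vector in $R^n$ whose density $f$ is the likelihood function of a pattern class. Let $\hat f$ be an estimate of $f$ computed from training samples $y_1,\dots,y_N$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(R^n)$, and put

$$\Delta_N=\|\hat f-f\|,\qquad V_N=E\Delta_N^2. \tag{1}$$

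Thus $V_N$ is the integrated mean square (IMS) error. A Bayes discriminant function is a linear combination of two likelihood functions, so upper bounds for $\Delta_N$ carry over to it by the triangle inequality.

We consider two problems:

(a) Find the asymptotic value of $\log P\{\Delta_N>\varepsilon\}$ for fixed $\varepsilon>0$.

(b) Do the same for $\log P\{\Delta_N^2>t\}$ when $t$ is allowed to decrease with $V_N$.

## 2. Potential Function Estimates and Earlier Results

The estimate of Parzen [15], in the multivariate form of Cacoullos [3], is

$$\hat f(x)=\frac1{Nh^n}\sum_{i=1}^N K\Big(\frac{x-y_i}{h}\Big), \tag{2}$$

where $h=h(N)$ is a nonrandom mesh parameter. Theorem 1 of Bennett, de Figueiredo and Thompson [1] states that $V_N\to0$ for every $f\in L^2$ if $h\to0$ and $Nh^n\to\infty$. Their kernel is a bounded probability density with $|x|K(x)\to0$ at infinity.

For the $L^1$ error, Devroye [6] proved exponential consistency under the same conditions on $h$. Louani [13] obtained the large deviation exponent, which is of order $N$.

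For the $L^2$ error, Hall [9] proved a central limit theorem for smooth $f$. Giné and Mason [7] proved a law of the iterated logarithm by way of moderate deviations. Exponential upper bounds for bounded $f$ were given by Goldenshluger and Lepski [8] and by Lerasle, Magalhães and Reynaud-Bouret [12, Proposition 4.1]. Upper bounds for unbounded $f$ can be derived from Bousquet's inequality [2]. None of these works identifies the exponent in problem (a).

The closest exact results known to us concern other quadratic statistics. Quine and Robinson [16] and Kallenberg [11] studied large deviations of the chi-square statistic with a growing number of cells. For equiprobable cells, this is the histogram analogue of problem (a) with a uniform density. Chatterjee and Harel [5] found the upper tail of the number of edges in a uniform random geometric graph on the torus, and showed that it is caused by a single clique. The idea that a cluster governs the tail is therefore not new. What we add is the exact exponent for the estimate (2), for an arbitrary square integrable density and over the whole range of meshes allowed in [1].

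## 3. The Exponential Rate of Consistency

Define

$$R(z)=\|K\|^{-2}\!\int K(x)K(x+z)\,dx,\qquad q(h)=\sup_x E\,R\Big(\frac{X-x}{h}\Big),$$

$$Q(h)=\sup_xP\{X\in x+[0,h]^n\},\qquad a(N)=Nh^{n/2}\log\frac{h^{n/2}}{q(h)}. \tag{3}$$

Here $Q$ is Lévy's concentration function, and $q$ is a smoothed version of it.

**Theorem 1.** Suppose that

(I) $y_1,y_2,\dots$ are independent with density $f$;

(II) $f\in L^2(R^n)$;

(III) $K\ge0$, $\int K=1$ and $K\in L^2(R^n)$;

(IV) $h\to0$ and $Nh^n\to\infty$.

Then $a(N)/\sqrt N\to\infty$. For every $\varepsilon_0>0$ we have, uniformly in $\varepsilon\ge\varepsilon_0$,

$$P\{\Delta_N>\varepsilon\}\le\exp\{-(1-o(1))\,\varepsilon\,a(N)/\|K\|\}. \tag{4}$$

If $k=k(N)\ge1$ and $k/a(N)\to\kappa\in[0,\infty)$, then

$$\limsup\,(E\Delta_N^k)^{1/k}\le\kappa\|K\|/e. \tag{5}$$

Suppose in addition that

(V) either $f$ is bounded, or $\sum_{j\in Z^n}\big(\int_{j+[0,1]^n}K^2\big)^{1/2}<\infty$.

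Then $q$ may be replaced by $Q$ in $a(N)$, and both bounds are exact. That is, for every $\varepsilon>0$,

$$\lim\frac{\log P\{\Delta_N>\varepsilon\}}{a(N)}=-\frac{\varepsilon}{\|K\|},\qquad \lim\,(E\Delta_N^k)^{1/k}=\frac{\kappa\|K\|}{e}. \tag{6}$$

The theorem of [1] is the case $k=2$ of (5). By (4), $\Delta_N\to0$ almost surely as well. Under (V), the $k$-th mean $(E\Delta_N^k)^{1/k}$ tends to zero if and only if $k=o(a(N))$.

Condition (V) places no restriction on $f$ when $K$ has compact support, or is $O(|x|^{-n-1})$ at infinity. For bounded $f$ we have $Q(h)\asymp h^n$, so

$$\log P\{\Delta_N>\varepsilon\}\sim-\frac{n\varepsilon}{2\|K\|}\,Nh^{n/2}\log\frac1h, \tag{7}$$

which does not depend on $f$. If $f$ is bounded apart from a pole of order $|x|^{-\alpha}$ with $0<\alpha<n/2$, and (V) holds, the factor $n/2$ in (7) becomes $n/2-\alpha$.

We turn to problem (b). For a threshold $t=t(N)>V_N$, put

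$$m=\frac{Nh^{n/2}\sqrt{t-V_N}}{\|K\|},\qquad \lambda=Nq(h),\qquad \rho=\frac m\lambda,\qquad \ell=m\log(1+\rho). \tag{8}$$

A group of $m$ coincident samples contributes to (2) a bump of squared norm $t-V_N$. Under (V), $\lambda$ is of the order of the largest expected number of samples in a cube of side $h$.

**Theorem 2.** Assume (I)–(V). Let $t$ be bounded, with $t\ge(1+\delta)V_N$ for a fixed $\delta>0$.

(a) In all cases, $-\log P\{\Delta_N^2>t\}\asymp\ell$.

(b) If $\rho\to\infty$, then

$$\log P\{\Delta_N^2>t\}\sim-m\log\rho. \tag{9}$$

Moreover, fix $\eta\in(0,1)$. Conditionally on $\Delta_N^2>t$, with probability tending to one, some ball of radius $\eta h$ contains between $(1-\eta)m$ and $(1+\eta)m$ samples.

(c) If $\rho\to0$, then $\log P\{\Delta_N^2>t\}\sim-G_N$, where

$$G_N=\frac12\sup_{0\le\theta<1/\|C_N\|}\Big\{\theta t+\log\det(I-\theta C_N)-\theta\langle\beta_N,(I-\theta C_N)^{-1}\beta_N\rangle\Big\}. \tag{10}$$

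Here $\beta_N=E\hat f-f$, and $C_N$ is the covariance operator of $\hat f$, with operator norm $\|C_N\|$.

The number $G_N$ is the Chernoff exponent that one would obtain if $\hat f$ were Gaussian. For bounded densities we can also cross the transition between (b) and (c). Let $\Psi(r)=(1+r)\log(1+r)-r$. Define $J(0)=1/2$ and, for $s>0$,

$$J(s)=\inf\Big\{s^{-2}\!\int\Psi(sg(x))\,dx:\ g\in L^1,\ g\ge0,\ \|K*g\|\ge1\Big\}. \tag{11}$$

**Theorem 3.** Assume (I)–(IV) and $M=\operatorname{ess\,sup}f<\infty$. If $t/V_N\to\infty$ and $t/h^n\to M^2s^2$ with $0\le s<\infty$, then $J(s)>0$ and

$$\log P\{\Delta_N^2>t\}\sim-\frac{J(s)}{M}\,Nt. \tag{12}$$

For bounded $f$, formulas (9) and (12) cover, after passage to subsequences, all bounded thresholds with $t/V_N\to\infty$. When $\rho\asymp1$ and Theorem 3 does not apply, we determine only the order of the exponent.

## 4. Application to B-Spline Potential Functions

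Let $K(x)=\prod_iK_0(x_i)$, where $K_0$ is a centered B-spline with unit knot spacing, as in [1]. Then (V) holds for every $f$. Also $\|K\|=\gamma^{n/2}$ with $\gamma=\int K_0^2$, which is $2/3$ for the linear spline and $151/315$ for the cubic one. If $f$ is bounded and $h=cN^{-1/(n+4)}$, then (7) becomes

$$\log P\{\Delta_N>\varepsilon\}\sim-\frac{n\varepsilon}{2n+8}\Big(\frac c\gamma\Big)^{n/2}N^{\frac{n+8}{2n+8}}\log N. \tag{13}$$

Suppose further that $f$ is thrice differentiable with square integrable second derivatives, and that $h$ is the optimal mesh of Theorems 2 and 3 of [1]. Those theorems give $V_N\sim(1+n/4)\|K\|^2/(Nh^n)$. For $t=(1+\delta)V_N$ we therefore have

$$m^2\sim\delta(1+n/4)N,\qquad \rho\asymp N^{(n-4)/(2n+8)}.$$

Theorem 2 now yields Table I.

**TABLE I**

| $n$ | $-\log P\{\Delta_N^2>(1+\delta)V_N\}$ |
|---|---|
| $1,2,3$ | $\sim G_N\asymp N^{n/(n+4)}$ |
| $4$ | $\asymp\sqrt N$ |
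| $\ge5$ | $\sim\dfrac{n-4}{4\sqrt{n+4}}\sqrt{\delta N}\,\log N$ |

From dimension five on, the leading term depends neither on the density nor on the degree of the spline.

## Appendix

We prove Theorem 2 first. All arguments apply equally along subsequences. Constants may depend on $f$, $K$, $n$ and $\delta$. Conditions (I)–(IV) and $t\ge(1+\delta)V_N$ are assumed throughout. Condition (V) and the boundedness of $t$ are used only where indicated.

### Preliminaries

Let $z_i=y_i/h$, with law $\mu$ and density $p(z)=h^nf(hz)$. Put $\varphi(z)=K(\cdot-z)/\|K\|$, and $\varphi(\nu)=\int\varphi\,d\nu$ for a finite signed measure $\nu$. Then

$$\langle\varphi(z),\varphi(z')\rangle=R(z-z')\in[0,1],\qquad q=\sup_z\langle\varphi(z),\varphi(\mu)\rangle\ge\|\varphi(\mu)\|^2 .$$

Set

$$S=\sum_{i=1}^N(\varphi(z_i)-\varphi(\mu)),\qquad b=N\big(\varphi(\mu)-p/\|K\|\big),$$

$$v=E\|S+b\|^2=N(1-\|\varphi(\mu)\|^2)+\|b\|^2 .$$

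A change of variables gives $\Delta_N^2=\|K\|^2\|S+b\|^2/(N^2h^n)$. Hence

$$\mathcal E:=\{\Delta_N^2>t\}=\{\|S+b\|^2>v+m^2\},\qquad m^2\ge\delta v. \tag{A-1}$$

**Lemma 1.** As $h\to0$, we have $h^n=O(Q)$, $Q=O(q)$ and $q=o(h^{n/2})$. Under (V), also $q=O(Q)$.

*Proof.* Covering a large cube by small ones gives $Q(h)\ge Q(1)\lceil1/h\rceil^{-n}$ and $Q(h/j)\ge j^{-n}Q(h)$. Since $R$ is continuous and $R(0)=1$, we have $q(h)\ge Q(h/j)/2$ for some fixed integer $j$.

Next, $R\in L^1\cap L^2$. For every $T>0$,

$$q(h)\le Th^n\textstyle\int R+h^{n/2}\|R\|\,\|f1_{\{f>T\}}\| .$$

This proves $q=o(h^{n/2})$, and also $q=O(h^n)$ when $f$ is bounded.

Finally, let $c_j$ be the terms of the series in (V). For $z\in i+[0,1]^n$, the Schwarz inequality gives

$$\|K\|^2R(z)\le\sum_jc_j\sum_{j'\in\{0,1\}^n}c_{i+j+j'}.$$

If $\sum c_j<\infty$, the suprema of $R$ over the lattice cubes are therefore summable, and $q=O(Q)$. ∎

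From Lemma 1 and (A-1),

$$\lambda\to\infty,\quad\lambda=o(N),\quad v=N+\|b\|^2-o(N),\quad N+\|b\|^2=O(m^2). \tag{A-2}$$

Also $\ell\le m^2/\lambda$, and $\ell\ge(\log2)\min(m,m^2/\lambda)\to\infty$.

Write KL for relative entropy. For a probability measure $\nu=(1+\psi)\mu$, define

$$u(\nu)=N\varphi(\nu-\mu),\qquad H(\nu)=N\,\mathrm{KL}(\nu,\mu)=N\!\int\Psi(\psi)\,d\mu .$$

**Lemma 2.** For $\tau>e$ we can write $u(\nu)=\varphi(\sigma)+w$, where $\sigma$ is a measure with $0\le\sigma\le N\nu$ and total mass $|\sigma|$, and

$$|\sigma|\le\frac{H(\nu)}{\log\tau-1},\qquad\|w\|^2\le2\lambda\tau H(\nu). \tag{A-3}$$

In particular, with an absolute constant $C$,

$$\|u(\nu)\|\le Cm\big(\sqrt{H(\nu)/\ell}+H(\nu)/\ell\big). \tag{A-4}$$

*Proof.* For any $g\in L^2(\mu)$, the inequality $2g(z)g(z')\le g(z)^2+g(z')^2$ gives

$$\|\varphi(g\mu)\|^2=\iint R(z-z')g(z)g(z')\,d\mu\,d\mu\le q\!\int g^2d\mu. \tag{A-5}$$

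Let $\sigma=N\psi1_{\{1+\psi>\tau\}}\mu$. Where $1+\psi>\tau$ we have $\Psi(\psi)\ge\psi(\log\tau-1)$. Elsewhere $\Psi(\psi)\ge\psi^2/(2\tau)$, because $\Psi''(r)=1/(1+r)$. Together with (A-5), these bounds prove (A-3).

For (A-4), take $\tau=e^2\sqrt{1+\rho}$, and use $\|\varphi(\sigma)\|\le|\sigma|$ and $\sqrt{1+\rho}\,\log(1+\rho)\le\rho$. ∎

### Reduction to an entropy problem

The next two lemmas compare the probability of $\mathcal E$ with an entropy minimization over product measures, in the spirit of Chatterjee and Dembo [4]. In the first we reduce pair correlations by conditioning on part of the sample. This device is due to Montanari [14] and to Raghavendra and Tan [17], and was applied to mean-field approximation in [10].

**Lemma 3.** Let $A\subset\mathcal E$ be invariant under permutations of the sample, with $P(A)=e^{-L}$. Suppose that

$$L=O(\ell),\qquad L\lambda N=o(m^4). \tag{A-6}$$

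Work under the law $P(\cdot\mid A)$. There is an index $k=o(N)$ for which the conditional law $\nu$ of $z_{k+1}$, given $z_1,\dots,z_k$, has the following properties.

(i) $EH(\nu)\le(1+o(1))L$.

(ii) $\|u(\nu)+b\|^2-\|b\|^2\ge m^2-o_P(m^2)$.

(iii) Let $B$ be chosen from a countable family of Borel sets as a function of $z_1,\dots,z_k$. If $N\nu(B)\ge m/2$ with probability tending to one, then $B$ contains at least $(1-o_P(1))N\nu(B)$ of the $z_i$.

*Proof.* Let $\mathcal F_i$ be generated by $z_1,\dots,z_i$. Let $\nu_i$ and $\pi_i$ be the conditional laws of $z_{i+1}$ and of $(z_{i+1},z_{i+2})$ given $\mathcal F_i$. By exchangeability, both marginals of $\pi_i$ equal $\nu_i$. With $d_i=E\,\mathrm{KL}(\nu_i,\mu)$, the chain rule gives

$$\sum_{i=0}^{N-1}d_i=L,\qquad d_{i+1}-d_i=E\,\mathrm{KL}(\pi_i,\nu_i\otimes\nu_i)\ge0 .$$

Thus $d_j\le L/(N-j)$.

We have $L=O(m^2/\lambda)=o(m^2)$. So we can choose positive integers $j=o(N)$ with

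$$(N/j)L=o(m^2),\qquad (N/j)L\lambda N=o(m^4).$$

Choose $k<j$ with $d_{k+1}-d_k\le d_j/j$. Since $d_k\le d_j$, (i) holds.

Write $\nu=\nu_k$, $\pi=\pi_k$, $u=u(\nu)$ and $D=N^2\mathrm{KL}(\pi,\nu\otimes\nu)$. Then $ED=O(NL/j)$, so

$$D=o_P(m^2),\qquad D\lambda N=o_P(m^4). \tag{A-7}$$

By (i) and (A-4), $E\|u\|=O(m)$.

The squared $L^2$ distance between the square roots of two densities is at most their relative entropy. By the triangle inequality, any function $r$ with $0\le r\le1$ therefore satisfies

$$\Big(\int r\,d\pi\Big)^{1/2}\le\Big(\int r\,d(\nu\otimes\nu)\Big)^{1/2}+\frac{\sqrt D}{N}. \tag{A-8}$$

Let $W=\sum_{i>k}(\varphi(z_i)-\varphi(\nu))$, which has conditional mean zero given $\mathcal F_k$. Apply (A-8) with $r=R(z-z')$. Since $N\|\varphi(\nu)\|\le\sqrt{N\lambda}+\|u\|$, (A-7) gives

$$E(\|W\|^2\mid\mathcal F_k)\le N+2\sqrt D\,N\|\varphi(\nu)\|+D=N+o_P(m^2).$$

Let $S_k$ be the sum of the first $k$ terms of $S$. Then

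$$S_k=\sum_{i<k}\big(\varphi(z_{i+1})-\varphi(\nu_i)\big)+\sum_{i<k}\varphi(\nu_i-\mu).$$

The first sum has orthogonal terms, each with second moment at most one. In the second, $\nu_i=E(\nu\mid\mathcal F_i)$. Hence

$$E\|S_k\|\le\sqrt k+(k/N)E\|u\|=o(m).$$

Now $S=S_k+(1-k/N)u+W$. Since $A\subset\mathcal E$,

$$v+m^2\le E(\|S+b\|^2\mid\mathcal F_k)\le\|u+b\|^2+N+o_P(m^2).$$

With (A-2), this proves (ii).

For (iii), the number of indices $i>k$ with $z_i\in B$ has conditional mean $(N-k)\nu(B)$. By (A-8) with $r=1_{B\times B}$, its conditional variance is at most $(1+2\sqrt D)N\nu(B)+D$. Chebyshev's inequality and (A-7) complete the proof. ∎

**Lemma 4.** Let $t$ be bounded. Let $\nu$ be nonrandom with $\|u(\nu)\|=O(m)$, and let $b'$ be nonrandom with $\|b'\|=O(m)$. If the $z_i$ are drawn independently from $\nu$, then

$$\|S+b'\|^2=\|u(\nu)+b'\|^2+N+o_P(m^2). \tag{A-9}$$

If also $\liminf m^{-2}(\|u(\nu)+b\|^2-\|b\|^2)>1$, then under the original law

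$$-\log P(\mathcal E)\le(1+o(1))(H(\nu)+\log2). \tag{A-10}$$

*Proof.* Since $t$ is bounded, $m=o(N)$. Therefore $\zeta:=\|\varphi(\nu)\|\le\sqrt q+O(m/N)\to0$. The covariance operator of $\varphi(z_1)$ under $\nu$ has squared Hilbert–Schmidt norm at most $\iint R(z-z')^2d\nu\,d\nu\le\zeta^2$.

Write $S=u(\nu)+W$ with $W=\sum_i(\varphi(z_i)-\varphi(\nu))$. The diagonal terms of $\|W\|^2$ add up to $N(1+O(\zeta))$. The sum of the other terms has mean zero and variance at most $2N^2\zeta^2=o(m^4)$. Also $\langle W,u(\nu)+b'\rangle$ has mean zero and variance $O(N\zeta m^2)=o(m^4)$. This proves (A-9).

Under the last hypothesis, (A-9) gives $\nu^{\otimes N}(\mathcal E)\to1$. The standard entropy inequality

$$\nu^{\otimes N}(\mathcal E)\log\frac1{P(\mathcal E)}\le H(\nu)+\log2$$

now yields (A-10). ∎

### Proof of Theorem 2, parts (a) and (b)

Let $L=-\log P(\mathcal E)$.

*Lower bounds for $L$.* These use neither (V) nor the boundedness of $t$.

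Suppose that $L=o(\ell)$ along a subsequence. Then $L\lambda=o(m^2)$, so (A-6) holds. By Lemma 3(i) and (A-4), $\|u(\nu)\|=o_P(m)$. This contradicts Lemma 3(ii), since $\|b\|=O(m)$. Thus $\liminf L/\ell>0$.

Now let $\rho\to\infty$, and consider a subsequence on which $L=O(\ell)$. Since $\ell\lambda=m^2\log(1+\rho)/\rho=o(m^2)$, Lemma 3 applies. Use Lemma 2 with $\tau=\rho/\log^2\rho$. It gives

$$\|w\|=o_P(m),\qquad|\sigma|\le(1+o(1))H(\nu)/\log\rho=O_P(m).$$

As $K$ and $p$ are nonnegative, $\langle\varphi(z),b\rangle\le\lambda$ for every $z$. Hence $\langle\varphi(\sigma),b\rangle\le\lambda|\sigma|=o_P(m^2)$. Lemma 3(ii) therefore implies

$$(1-o_P(1))m\le\|\varphi(\sigma)\|\le|\sigma|\le(1+o(1))\frac{H(\nu)}{\log\rho}. \tag{A-11}$$

Since $H(\nu)\ge0$, it follows that $EH(\nu)\ge(1-o(1))\ell$. By Lemma 3(i),

$$\liminf L/\ell\ge1\qquad\text{whenever }\rho\to\infty. \tag{A-12}$$

*Upper bounds for $L$.* For the rest of the proof of Theorem 2, assume (V) and let $t$ be bounded.

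Fix $c>1$ and $\eta\in(0,1/2]$. Choose an integer $j$ such that $\|\varphi(z)-\varphi(z')\|\le\eta$ whenever $z,z'$ lie in a cube of side $1/j$. Choose such a cube $B$ with $\mu(B)\ge Q/(2j^n)$. By Lemma 1, $N\mu(B)\asymp\lambda$.

Let $\mu_B$ be $\mu$ conditioned on $B$, and take

$$\nu=\mu+\frac{cm}N(\mu_B-\mu).$$

This is a probability measure for large $N$. We have $u(\nu)=cm\,\varphi(\mu_B)+o(m)$ and $1-\eta\le\|\varphi(\mu_B)\|\le1$.

The density $d\nu/d\mu$ is at most $1$ off $B$, and at most $1+cm/(N\mu(B))$ on $B$. This fact, and the bound of relative entropy by the chi-square divergence, give

$$H(\nu)\le\min\Big\{(cm+N\mu(B))\log\Big(1+\frac{cm}{N\mu(B)}\Big),\ \frac{c^2m^2}{N\mu(B)}\Big\}. \tag{A-13}$$

Using the first bound for $\rho\ge1$ and the second for $\rho<1$, we get $H(\nu)=O(\ell)$. With $\eta=1/2$ and $c$ large, the last hypothesis of Lemma 4 holds. So $L=O(\ell)$, and (a) is proved.

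If $\rho\to\infty$, then (A-13) gives $H(\nu)\le(c+o(1))\ell$. Let $\bar\varphi$ be the Lebesgue average of $\varphi$ over $B$. Then $\|\bar\varphi-\varphi(\mu_B)\|\le\eta$, and

$$-\langle\bar\varphi,b\rangle\le\frac{N\langle\bar\varphi,p\rangle}{\|K\|}=\frac{Nj^n}{\|K\|^2}\int K(x)\mu(B+x)\,dx=O(\lambda)=o(m).$$

Consequently

$$\|u(\nu)+b\|^2-\|b\|^2\ge c^2(1-\eta)^2m^2-2c\eta m\|b\|-o(m^2).$$

For any $c>1$, Lemma 4 therefore applies once $\eta$ is small enough. Hence $\limsup L/\ell\le1$. With (A-12), this proves (9).

*The cluster.* Let $\eta$ now be as in (b). Let $A$ be the part of $\mathcal E$ on which every ball of radius $\eta$ contains fewer than $(1-\eta)m$ of the $z_i$.

Suppose that $P(A\mid\mathcal E)$ stays away from zero along a subsequence. Then $-\log P(A)\sim\ell$, so Lemma 3 and (A-11) apply to $A$. We have $EH(\nu)\le(1+o(1))\ell$ and $H(\nu)\ge(1-o_P(1))\ell$, so $H(\nu)/\ell\to1$ in probability. By (A-11), both $|\sigma|/m$ and $\|\varphi(\sigma)\|/m$ tend to one in probability. Thus

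$$\iint(1-R(z-z'))\,d\sigma\,d\sigma=o_P(m^2).$$

The function $R$ is continuous and vanishes at infinity. It equals one only at the origin, because $K$ cannot be periodic. So $\sup_{|z|\ge\eta/2}R(z)<1$, and some ball of radius $\eta/2$ has $\sigma$-mass $(1-o_P(1))m$.

With probability tending to one, there is therefore a ball $B$ with rational center and radius $\eta$ such that $N\nu(B)\ge(1-\eta/2)m$. Lemma 3(iii) now contradicts the definition of $A$. Hence $P(A\mid\mathcal E)\to0$.

It remains to bound the count from above. Every ball of radius $\eta$ lies in one of the cubes $i+[0,3]^n$, $i\in Z^n$. Their $\mu$-probabilities $p_i$ are $O(q)$ and add up to $3^n$. With $r=\lceil(1+\eta)m\rceil$, the probability that one of these cubes contains $r$ points is at most

$$\sum_i(eNp_i/r)^r\le3^neN(C/\rho)^{r-1}=\exp\{-(1+\eta+o(1))\ell\}.$$

Here we used $\log N=o(m)$. The bound is $o(P(\mathcal E))$, and (b) follows. ∎

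### Proof of Theorem 2, part (c)

Here $\ell\sim m^2/\lambda=\lambda\rho^2$. We linearize the square by a Gaussian integral, which is the classical Hubbard–Stratonovich transformation.

Let $Y=\varphi(z)-\varphi(\mu)$ with $z\sim\mu$, and let $\Sigma=N\,E(Y\otimes Y)$. Then $\operatorname{tr}\Sigma=v-\|b\|^2\sim N$. Let $\sigma_1$ be the largest eigenvalue of $\Sigma$. The dual form of (A-5) gives $\sigma_1\le\lambda$. Testing $\Sigma$ on a suitable $\varphi(z_0)$, as in Lemma 1, gives $\sigma_1\ge N(cQ-q^2)$ for some $c>0$. Hence $\sigma_1\asymp\lambda$.

For $0\le\theta<1/\sigma_1$, put

$$U=(I-\theta\Sigma)^{-1},\qquad F(\theta,b')=\tfrac12\log\det U+\tfrac\theta2\langle b',Ub'\rangle .$$

After rescaling, (10) reads $G_N=\sup_\theta\{\theta(v+m^2)/2-F(\theta,b)\}$. In view of (a), it suffices to show that $L=G_N+o(\ell)$.

Use an orthonormal eigenbasis of $\Sigma$ as coordinates. For a bounded nonnegative diagonal operator $\Theta$, let $\mathcal N(\bar g,\Theta)$ be the law of a sequence $g$ of independent normal variables with means $\bar g\in L^2$ and variances given by $\Theta$. The series $\langle g,x\rangle$, for fixed $x\in L^2$, and the series $\langle g,\Sigma g\rangle$ converge almost surely. Write $E_z$ for integration over $z$ alone, and define

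$$Z=\langle g,Y\rangle,\qquad d\nu_g=\frac{e^Z\,d\mu}{E_ze^Z},\qquad d(g)=N\log E_ze^Z-\tfrac12\langle g,\Sigma g\rangle .$$

*An expansion.* Choose $\omega\to\infty$ so slowly that $\omega^2(\omega\rho+\lambda^{-1/2})\to0$. Suppose that $\|\bar g\|=O(\omega\rho)$ and $\|\Theta\|=O(1/\lambda)$.

Given $z$, the variable $Z$ is normal with second moment $O(\omega^2\rho^2+1/\lambda)$, uniformly in $z$. Moreover

$$N\,EZ^2=\langle\bar g,\Sigma\bar g\rangle+\operatorname{tr}(\Sigma\Theta)=O(\omega^2\ell).$$

It follows that $N\,E[(|Z|^3+Z^4)e^{2|Z|}]=o(\ell)$.

Put $r=e^Z-1-Z\ge0$, so that $E_ze^Z=1+E_zr$. We have $|r-Z^2/2|\le|Z|^3e^{|Z|}$ and $|\log(1+E_zr)-E_zr|\le E_zr^2$. Thus

$$E|d(g)|=o(\ell),\qquad N\,Er^2=o(\ell),\qquad Er\to0. \tag{A-14}$$

*A change of measure.* For $\theta>0$ and $b'\in L^2$, consider two joint laws of $g$ and the sample.

- Under $P_1$, the sample has law $\mu^{\otimes N}$, and then $g\sim\mathcal N(\theta(S+b'),\theta I)$.
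- Under $P_2$, $g\sim\mathcal N(\theta Ub',\theta U)$, and then the sample has law $\nu_g^{\otimes N}$.

With respect to $\mathcal N(0,\theta I)\otimes\mu^{\otimes N}$, the logarithms of their densities are respectively

$$\langle g,S+b'\rangle-\tfrac\theta2\|S+b'\|^2\quad\text{and}\quad\langle g,S+b'\rangle-d(g)-F(\theta,b').$$

Hence

$$\frac{dP_2}{dP_1}=\exp\Big\{\frac\theta2\|S+b'\|^2-F(\theta,b')-d(g)\Big\}. \tag{A-15}$$

*Lower bound for $L$.* Let $A=\mathcal E\cap\{\|S+b\|^2\le v+\omega^2m^2\}$. Apply the lower bound of part (a) with $\omega m$ in place of $m$. It shows that $P(\mathcal E\setminus A)\le e^{-c\omega\ell}$ for some $c>0$. Since $L=O(\ell)$, we get $P(A)\sim P(\mathcal E)$.

Take $b'=b$. For a sample in $A$, (A-14) applies to the conditional law of $g$ under $P_1$. So $d(g)\le o(\ell)$ with conditional probability at least $1/2$, uniformly in the sample and in $\theta$. By (A-15),

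$$1\ge\tfrac12P(A)\exp\{\theta(v+m^2)/2-F(\theta,b)-o(\ell)\}.$$

Taking the supremum over $\theta$ gives $L\ge G_N-o(\ell)$.

*Upper bound for $L$.* Fix a small $\eta>0$, and put $T=v+(1+\sqrt\eta)m^2$. We choose $\theta\in(0,(1-\eta)/\sigma_1]$ and $b'$ so that

$$\operatorname{tr}(\Sigma U)+\|Ub'\|^2=T. \tag{A-16}$$

For $b'=b$, the left side is continuous and increasing in $\theta$, and equals $v$ at $\theta=0$. If it reaches $T$ in the given interval, take that $\theta$ and $b'=b$.

Otherwise take $\theta=(1-\eta)/\sigma_1$ and $b'=b+c'\xi$. Here $\xi$ is a unit eigenvector for $\sigma_1$ with $\langle\xi,b\rangle\ge0$, and $c'\ge0$ is chosen to satisfy (A-16). Since $U\xi=\xi/\eta$, we have $c'\le\eta\sqrt T$.

In both cases $F(\theta,b')\ge F(\theta,b)$ and $\|b'-b\|\le C\eta m$, with $C$ independent of $\eta$.

Under $P_2$, (A-14) applies. The Gaussian vector $\Sigma g+b'$ has mean $Ub'$ and covariance $\theta\Sigma^2U$, whose operator norm is $O(\lambda)$ for fixed $\eta$. By (A-16), $\|\Sigma g+b'\|^2$ has mean $T-\operatorname{tr}\Sigma$. Its variance is $O(\lambda m^2)=o(m^4)$. Furthermore,

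$$u(\nu_g)=\frac{\Sigma g+N\,E_z(Yr)}{1+E_zr},\qquad\|N\,E_z(Yr)\|^2\le\sigma_1N\,E_zr^2=o_P(m^2).$$

So $u(\nu_g)=\Sigma g+o_P(m)$.

The estimates proving (A-9) are uniform over $\|u(\nu)\|\le Cm$, so (A-9) may be applied conditionally on $g$. It gives $\|S+b'\|^2=T+o_P(m^2)$ under $P_2$. Replacing $b'$ by $b$ changes this by $O(\eta m^2)$. Hence $P_2(\mathcal E)\to1$ if $\eta$ is small.

With $P_2$-probability tending to one, the exponent in (A-15) is at most $G_N+C\sqrt\eta\,\ell$. Therefore $L\le G_N+C\sqrt\eta\,\ell+o(1)$. Since $\eta$ is arbitrary, (c) follows. ∎

### Proof of Theorem 1

By Lemma 1 and (IV), $a(N)/\sqrt N\to\infty$. With $K_h=h^{-n}K(\cdot/h)$, the usual decomposition into bias and variance gives

$$V_N\le\|K_h*f-f\|^2+\frac{\|K\|^2}{Nh^n}\to0,$$

because $K_h$ is an approximate identity.

Take any sequence $\varepsilon_N\ge\varepsilon_0$, and let $t=\varepsilon_N^2$. Then

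$$m\sim\varepsilon_NNh^{n/2}/\|K\|,\qquad\log\rho\ge(1-o(1))\log(h^{n/2}/q)\to\infty .$$

Inequality (A-12) gives (4) along this sequence. Since the sequence is arbitrary, (4) holds uniformly.

For fixed $\varepsilon$ we have $\log\rho\sim\log(h^{n/2}/q)$. Under (V), formula (9) therefore gives the first limit in (6), and Lemma 1 allows $q$ to be replaced by $Q$.

Let $0<c<1/\|K\|$. Integrating (4), we get for large $N$

$$(E\Delta_N^k)^{1/k}\le\varepsilon_0+\frac{\Gamma(k+1)^{1/k}}{c\,a(N)}.$$

By Stirling's formula, $\Gamma(k+1)^{1/k}/a(N)\to\kappa/e$. Letting $\varepsilon_0\to0$ and $c\to1/\|K\|$ proves (5).

If (V) holds and $\kappa>0$, the matching lower bound follows from $E\Delta_N^k\ge\varepsilon^kP\{\Delta_N>\varepsilon\}$ with $\varepsilon=\kappa\|K\|$. ∎

### Proof of Theorem 3

*Properties of $J$.* On $r>0$, the function $\Psi(r)$ increases and $\Psi(r)/r^2$ decreases from $1/2$. Hence, for $0<s<s'$,

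$$(s/s')^2J(s)\le J(s')\le J(s).$$

By truncation and renormalization, the infimum in (11) may be restricted to bounded $g$ with compact support. Multiples of the indicators of large cubes have $\|K*g\|/\|g\|\to1$, so $J\le1/2$.

Suppose that $g$ is admissible in (11) and $\int\Psi(sg)\le s^2$. Split $sg$ at a fixed level $\eta>0$. The part where $sg>\eta$ has integral $O(s^2)$. The other part has squared norm at most $2(1+\eta)\int\Psi(sg)$. By Young's inequality,

$$s\le\Big(2(1+\eta)\int\Psi(sg)\Big)^{1/2}+O(s^2).$$

Thus $J(s)\to1/2$ as $s\to0$. It follows that $J$ is positive and continuous on $[0,\infty)$.

*Lower bound for $L$.* Put $M'=Mh^n$ and $s_N=\sqrt t/(Mh^{n/2})$, so that $s_N\to s$ and $NM's_N^2=Nt/M$. Since $t/V_N\to\infty$, we have $N+\|b\|^2=o(m^2)$. Theorem 2(a) gives $L=O(\ell)$, so (A-6) holds. By Lemma 3(ii),

$$\|K*(\nu-\mu)\|\ge(1-o_P(1))M's_N .$$

Write $\nu=(1+\psi)\mu$ and $g=|\psi|p/M'$. Since $K\ge0$, we have $\|K*g\|\ge(1-o_P(1))s_N$. Since $p\le M'$ and $\Psi$ is convex with $\Psi(0)=0$,

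$$M'\Psi(g)\le p\,\Psi(|\psi|)\le p\,\Psi(\psi).$$

The last inequality holds because $\Psi''$ is decreasing. Hence $H(\nu)\ge(1-o_P(1))NtJ(s)/M$. By Lemma 3(i), $L\ge(1-o(1))NtJ(s)/M$.

*Upper bound for $L$.* Fix a bounded $g\ge0$ with compact support and $\|K*g\|\ge1$. Let $x_0$ be a Lebesgue point of $f$ with $0<f(x_0)\le M$, and let $c>M/f(x_0)$. Put

$$\psi=cs_Ng(\cdot-x_0/h),\qquad\nu=\frac{(1+\psi)\mu}{1+\int\psi\,d\mu}.$$

We have $\int\psi\,d\mu=O(s_Nh^n)$ and $\|p\|\to0$. Also $f(x_0+h\,\cdot)\to f(x_0)$ locally in $L^1$. Consequently

$$\frac{\|u(\nu)\|}m\to\frac{cf(x_0)\|K*g\|}M>1.$$

Direct calculation gives

$$\mathrm{KL}(\nu,\mu)=\frac{\int\Psi(\psi)\,d\mu-\Psi(\int\psi\,d\mu)}{1+\int\psi\,d\mu}\le c^2M'\!\int\Psi(s_Ng).$$

Since $Nt\to\infty$, Lemma 4 yields

$$\limsup\frac{ML}{Nt}\le c^2\lim s_N^{-2}\!\int\Psi(s_Ng).$$

The last limit equals $s^{-2}\int\Psi(sg)$ if $s>0$, and $\|g\|^2/2$ if $s=0$. Choose $x_0$ with $f(x_0)$ arbitrarily close to $M$, let $c\to1$, and take the infimum over $g$. This proves (12). ∎
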